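\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Thresholds for Graph-Based Feature Selection]{Sharp Dimension Thresholds for Graph-Based Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph-based feature selection finds the features on which $K$ distributions differ by running matching tests on subsets of the features. Its known guarantee keeps the dimension $d$ fixed. We let $d$ grow with the sample size $n$, and allow a general nonparametric difference on a fixed number of features. We prove that the multisample crossmatch statistic has a noncentral chi-square limit with an explicit noncentrality of order $n(\log n/d)^k$, where $k$ is the lowest degree at which the moments of the distributions differ. The hierarchical selection algorithm therefore breaks down when $d\gg n^{1/k}\log n$. For interactions of $k$ features, no other matching or spanning tree does better, however it is learned from the pooled sample. We then show that testing random subsets overcomes this barrier, which answers a question of Ghosh et al. In polynomial dimensions beyond the barrier, $d^k/(n\log^{k-1}n)$ is the optimal order of the number of tests: random subsets attain it, and no adaptive sequence of edge-count tests on forests, run at Bonferroni-type levels, improves on it.
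\end{abstract}

\maketitle

\section{Introduction}

When several populations are compared on many features, one wants to know which features carry the difference. Tests of one feature at a time miss differences that appear only in joint distributions. Graph-based tests are a natural remedy. They join nearby points of the pooled sample and count the edges between classes. The graph may be a minimum spanning tree \cite{fr}, a nearest neighbor graph \cite{schi}, a short Hamiltonian path \cite{biswas}, or a minimum matching \cite{rosen}. Matchings lead to the exactly distribution-free multisample Mahalanobis crossmatch (MMCM) test \cite{mukherjee}.

Ghosh et al.\ \cite{gfs} combined this test with the hierarchical scheme of Meinshausen \cite{hier}. Their graph-based feature selection (GFS) algorithm tests all $d$ features together, and descends a tree of subsets as long as the tests reject. It is intended for high-dimensional data, but its guarantee is for fixed $d$. They also propose testing random subsets and ranking features by how often they occur in significant ones, an idea they credit to Nancy Zhang, and they leave its theory open. We address two questions. How many irrelevant features can one matching test tolerate? How many tests are needed when there are more features than that?

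In fixed dimension, crossmatch tests are consistent \cite{ap,mukherjee}, and detection thresholds are known for nearest neighbor tests \cite{bbb}. In growing dimension, consistency has been proved for matching and related tests when the signal dominates the fluctuations of interpoint distances \cite{sbg,oder}. This excludes a fixed difference on a few features. Chen \cite{chen} recently obtained the local power of a nearest neighbor test for Gaussian location and scale changes when $d$ is proportional to $\log n$. The closest results to ours are those of Yan and Zhang \cite{yz}, who showed that the moments visible to a kernel test depend on the relative growth of $n$ and $d$. Their proof expands the kernel in a Taylor series. A minimum matching is a discontinuous function of the whole sample, so that approach does not apply to it.

Let $k$ be the lowest degree at which the moments of the classes differ. Our results are as follows.
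\begin{enumerate}
\item Theorem \ref{main} gives the limit law of the MMCM statistic, with its exact noncentrality, for every $k$. The test is consistent exactly when $d\ll n^{1/k}\log n$. Well above this dimension, GFS returns the empty set as often as it does under the global null.
\item Theorem \ref{upper} shows that a random subset algorithm recovers every minimal set of features on which the classes differ, including pure interactions.
\item Theorem \ref{lower} shows that both are optimal. Against an interaction of $k$ features, no forest built without the labels improves the order of the threshold. No adaptive sequence of such tests improves the order $d^k/(n\log^{k-1}n)$ of the number of tests.
\end{enumerate}

The main difficulty is that the signal changes the probability of a given edge by a relative amount of only $(\log n/d)^{k/2}$. We first inflate the signal coordinates of a few points to size about $d^{1/4}$, where their effect can be computed by a change of measure. We then show that the edge probability is nearly a polynomial of low degree in these coordinates, and recover its Taylor coefficients by Markov's inequality. This use of Markov's inequality follows the polynomial method \cite{ns,cgtv}, and the removal of a vertex from the matching follows the cavity method \cite{mp}. Random subsets were used for screening in \cite{rase}, and our decoding rule is of the kind used in group testing for complexes \cite{bui}. The lower bound combines hypercontractivity with the method of conditional expectations \cite{rag}, in a setting similar to statistical queries \cite{kearns}.

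Section \ref{sec:meth} gives the model and the algorithm. Section \ref{sec:theory} states and proves the theorems, and Section \ref{sec:ex} evaluates the noncentrality in three examples. Section \ref{sec:disc} discusses what remains open. The lemmas are proved in the Appendix.

\section{Methodology}\label{sec:meth}

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a feature vector $X\in\R^d$ and a class label $Y\in[K]$, with $\p(Y=a)=\pi_a>0$. We take $n$ even and write $\ell=\log n$. Up to an unknown ordering of the coordinates, $X=(U,Z)$, where $U\in\R^s$ occupies a set $L$ of coordinates. We assume the following.
\begin{enumerate}
\item[(A1)] The law of $(U,Y)$ does not depend on $n$, the vector $U$ is not independent of $Y$, and $\e e^{c|U|}<\infty$ for some $c>0$.
\item[(A2)] $Z$ is independent of $(U,Y)$, and $Z=H\xi+\sigma\Gamma$. Here $\sigma>0$ is fixed, $\Gamma$ is standard Gaussian, and $\xi$ is an independent vector with independent centered coordinates of variance one. The operator norm of $H$ and the sub-Gaussian norms of these coordinates are bounded uniformly in $n$.
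\item[(A3)] $d/\ell^C\to\infty$ for every $C$.
\end{enumerate}
Thus the class distributions of $U$ are arbitrary apart from a tail condition, and the irrelevant features may be dependent and non-Gaussian. If they lack a Gaussian component, one can add independent Gaussian noise to every feature. This does not change the atoms and orders defined next. Put
\[
\Sigma=\mathrm{Cov}(Z),\qquad \tau=\tr\Sigma,\qquad v=\tr\Sigma^2,\qquad \rho=\sqrt{2\ell/v}.
\]
Both $\tau$ and $v$ are of order $d$.

\begin{definition}
A set $S\subseteq[d]$ is \emph{null} if $X_S$ has the same law in all classes. An \emph{atom} is a minimal non-null set. The \emph{order} of a non-null set $S$ is the least degree of a monomial in $X_S$ whose mean differs between two classes.
\end{definition}

A set $S$ is null if and only if $S\cap L$ is null, so all atoms lie in $L$. Orders are finite, because under (A1) moments determine the law. The size of an atom is at most its order. When a signal set in the sense of \cite{gfs} exists, the atoms are its singletons. Atoms also describe interactions, for which no signal set exists.

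Let $M$ be the perfect matching of $X_1,\dots,X_n$ with the least total Euclidean length. It is almost surely unique, since $Z$ has a density. Let $A=(A_{ab})_{a<b}$ count its edges between classes $a$ and $b$. The MMCM statistic is
\[
T=(A-\e_0A)^\top\mathrm{Cov}_0(A)^{-1}(A-\e_0A),
\]
where $\e_0$ and $\mathrm{Cov}_0$ refer to a uniformly random permutation of the labels. Write $T(S)$ for the statistic computed from the features in $S$, with any ties broken without using the labels.

The following version of the proposal in \cite{gfs} counts multiplicities of small sets as well as of single features.

\medskip
\begin{algorithm}[H]\label{alg}
\KwIn{Subset size $m$, number of tests $B$, critical value $t$, and a bound $r$ on the size of an atom}
\KwOut{A family of sets, whose union is the set of selected features}
Draw $C_1,\dots,C_B\subseteq[d]$, putting each feature in each set independently with probability $\gamma=m/d$\;
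Call $C_b$ significant if $T(C_b)>t$\;
Flag every $S$ with $1\le|S|\le r$ that lies in at least $B\gamma^{|S|}/2$ significant sets\;
Return the minimal flagged sets\;
\caption{Random Subset Selection}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We write $\negl$ for a \emph{negligible} quantity, meaning one that is $O(n^{-C})$ for every $C$. The notation $\tO$ hides a fixed power of $\ell$.

\subsection{The power of one matching test}
Let $k$ be the order of $L$. Define $D_a=\e[U^{\otimes k}\mid Y=a]-\e[U^{\otimes k}]$ and
\begin{equation}\label{lambda}
\lambda_n=\frac{n}{2\,(k!)^2}\left(\frac{2\log n}{\tr\Sigma^2}\right)^{k}\sum_{a,b=1}^K\pi_a\pi_b\ip{D_a}{D_b}^2 .
\end{equation}
Some $D_a$ is nonzero, so $\lambda_n\asymp n(\ell/d)^k$.

\begin{thm}\label{main}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item If $\lambda_n\to\lambda\in[0,\infty)$, then $T$ converges in distribution to the chi-square law with $\binom K2$ degrees of freedom and noncentrality $\lambda$.
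\item If $\lambda_n\to\infty$, then $T/\lambda_n\to1$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $g:[K]\to\R^{K-1}$ with $\e g(Y)=0$ and $\e g(Y)g(Y)^\top=I$, and put
\[
W=\frac1{\sqrt{2n}}\sum_{\{i,j\}\in M}\big(g(Y_i)g(Y_j)^\top+g(Y_j)g(Y_i)^\top\big).
\]
This lies in the $\binom K2$-dimensional space of symmetric matrices, which we give the Frobenius inner product. By Lemma \ref{lem:W} it suffices to prove the theorem for $\|W\|^2$.

Fix a symmetric matrix $\Lambda$ and let $h(y,y')=g(y)^\top\Lambda g(y')$. Writing $h(Y_e)=h(Y_i,Y_j)$ for $e=\{i,j\}$, we have $\ip{\Lambda}{W}=(n/2)^{-1/2}\sum_{e\in M}h(Y_e)$. Let $(U',Y')$ be an independent copy of $(U,Y)$. Then $\e h(Y,Y')^2=\|\Lambda\|^2$, and
\[
\kappa(h):=\frac1{k!}\e\big[h(Y,Y')\ip{U}{U'}^k\big]=\ip{\Lambda}{\Theta},\qquad \Theta:=\frac1{k!}\e\big[g(Y)g(Y')^\top\ip U{U'}^k\big].
\]
Put $\mu=\sqrt{n/2}\,\rho^k$. The entries of $k!\,\Theta$ are the coordinates of the kernel $\ip{D_a}{D_b}$ in the orthonormal basis $g\otimes g$. Hence $\mu^2\|\Theta\|^2=\lambda_n$.

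Expand $\e\ip\Lambda W^q$ according to which of the $q$ edges coincide. Consider a partition of $[q]$ into $p$ blocks of sizes $q_1,\dots,q_p$, of which $j$ are singletons. Let $e_l=\{2l-1,2l\}$. By exchangeability the partition contributes
\[
(1+o(1))(n/2)^{p-q/2}\,\e\Big[\prod_{l\le p}h(Y_{e_l})^{q_l}\ \Big|\ e_1,\dots,e_p\in M\Big].
\]
By Lemma \ref{lem:exp} this equals
\[
(n/2)^{p-(q+j)/2}\,\mu^j\Big(\kappa(h)^j\prod_{l:\,q_l\ge2}\e h(Y,Y')^{q_l}+o(1)\Big)+\negl .
\]
The exponent $p-(q+j)/2$ is zero if all blocks have size one or two, and is negative otherwise.

If $\mu\to\mu_0<\infty$, all moments of $\ip\Lambda W$ therefore converge to those of $N(\mu_0\ip\Lambda\Theta,\|\Lambda\|^2)$. By the Cram\'er--Wold device, $W$ converges to a Gaussian with mean $\mu_0\Theta$ and identity covariance. This proves (1). If $\mu\to\infty$, the cases $q=1,2$ show that $W/\mu\to\Theta$ in $L^2$, which proves (2).
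\end{proof}

GFS returns a nonempty set exactly when its first test, on all $d$ features, rejects at level $\alpha$. With the chi-square calibration used in \cite{gfs}, we obtain the following.

\begin{cor}\label{cor:gfs}
Assume \textup{(A1)--(A3)}. For any choice of tree, the probability that GFS returns the empty set tends to $0$ if $d\ll n^{1/k}\log n$, and to $1-\alpha$ if $d\gg n^{1/k}\log n$.
\end{cor}

\subsection{Recovery by random subsets}

\begin{thm}\label{upper}
Assume \textup{(A1)} and \textup{(A2)}, and suppose that every atom has size at most $r$ and order at most $k$. Let $c>0$ be fixed, and suppose that
\[
n^c\le m\le d^{1-c},\qquad B(m/d)^r\to\infty,\qquad \log B\ll t\ll n(\ell/m)^k .
\]
Then Algorithm \ref{alg} returns exactly the family of atoms, with probability tending to one.
\end{thm}

In particular, for selecting the union of the atoms, the familywise error rate tends to $0$ and the power tends to $1$.

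\begin{proof}
If $C_b$ is null, its matching is independent of the labels. The corresponding $W$ is then a normalized sum of independent, bounded, centered terms. By Hoeffding's inequality and Lemma \ref{lem:W}, the probability that some null $C_b$ is significant is at most $CBe^{-t/C}+o(1)=o(1)$.

Let $S$ be null with $1\le|S|\le r$, and put $b_S=B\gamma^{|S|}$, which tends to infinity. A non-null set containing $S$ must contain an element of $L\setminus S$. The number of such sets among the $C_b$ is therefore binomial with mean at most $s\gamma b_S$. It reaches $b_S/2$ with probability at most $(2es\gamma)^{b_S/2}$. Since $\gamma\le d^{-c}$, this is eventually at most $d^{-r-1}$. By a union bound, with probability tending to one no null set is flagged.

Now let $S$ be an atom. Given $S\subseteq C_b$, with probability tending to one we have $C_b\cap L=S$ and $m/2\le|C_b|\le2m$. The features in any such $C_b$ satisfy (A1)--(A3) with uniform constants, and their noncentrality is at least of order $n(\ell/m)^k\gg t$. Theorem \ref{main} holds along every sequence of such sets, so $\p(T(C_b)\le t\mid S\subseteq C_b)\to0$. The number of $C_b$ containing $S$ is $(1+o_\p(1))b_S$, and by Markov's inequality only $o_\p(b_S)$ of them are not significant. Thus $S$ is flagged with probability tending to one.

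There are at most $2^s$ atoms. When all of them are flagged and no null set is, the minimal flagged sets are the atoms.
\end{proof}

\subsection{Optimality}
We now show that changing the graph or the search strategy cannot improve these orders. Consider the two-class problem
\begin{equation}\label{parity}
X\sim N(0,I_d),\qquad Y=\prod_{j\in L}\mathrm{sign}(X_{(j)}),\qquad L\text{ uniform among the $k$-subsets of }[d],
\end{equation}
where $X_{(j)}$ is the $j$th coordinate. For each $L$ this satisfies (A1) and (A2), and $L$ is the only atom. Its order is $k$.

For a nonempty forest $F$ on $[n]$, let
\[
W(F)=|F|^{-1/2}\sum_{\{i,j\}\in F}Y_iY_j .
\]
This is the standardized count of edges between the classes, up to sign. The \emph{forest test} on $F$ rejects when $W(F)^2>t$. Matchings, spanning trees, Hamiltonian paths and undirected $1$-nearest neighbor graphs are all forests.

\begin{thm}\label{lower}
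Consider the model \eqref{parity}, with $k$ fixed.
\begin{enumerate}
\item Suppose that $d\gg n^{1/k}\log n$, and fix $t>0$. Let $F$ be any forest computed from $X_1,\dots,X_n$, with at least $m_n\to\infty$ edges. Then
\[
\limsup_{n}\p(W(F)^2>t)\le\p(\chi_1^2>t).
\]
\item Suppose that a possibly randomized procedure sees $X_1,\dots,X_n$, and learns about the labels only through the decisions of $B\to\infty$ adaptively chosen forest tests. Suppose that their critical value satisfies $t\ge(2+\delta)\log B$ for a fixed $\delta>0$. If
\[
B/\log B\ll d^k/(n\ell^k),
\]
then the probability that the procedure outputs $L$ tends to zero.
\end{enumerate}
Both statements also hold for MMCM tests on arbitrary perfect matchings.
\end{thm}

For comparison, the Bonferroni critical value for $B$ tests is $(2+o(1))\log B$.

\begin{proof}
The pooled sample is independent of $L$. Condition on it. Write $\|\cdot\|$ for the $L^2$ norm and $\p_L$ for the probability over the uniform choice of $L$. Put $x_F=\sqrt{|F|}\,W(F)$ and $\beta^2=\ell^k/\binom dk$. Fix $\varepsilon\in(0,1/4)$ and a number $a\ge0$, which may depend on $n$.

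Apply Lemma \ref{lem:forest} with the convex functions $f_m(y)=(|y|-a\sqrt m)_+$. In the notation of that lemma, Hoeffding's inequality gives $\|f_m(V_m)\|^2\le4me^{-a^2/2}$. By Jensen's inequality, every forest with $m$ edges then contains a forest $F'$, omitting at most $\varepsilon m$ edges, such that
\[
\|(|x_{F'}|-a\sqrt m)_+\|\le2\sqrt m\,e^{-a^2/4}+C_\varepsilon m\beta .
\]
Apply this again to the omitted edges, and continue until none remain. The successive sizes are at most $m,\varepsilon m,\varepsilon^2m,\dots$. Summing the bounds shows that, with probability tending to one, every forest $F$ satisfies
\begin{equation}\label{tail}
\Big\|\Big(|W(F)|-\frac a{1-\sqrt\varepsilon}\Big)_+\Big\|\le4e^{-a^2/4}+C_\varepsilon\sqrt n\,\beta .
\end{equation}

For (1), we have $\sqrt n\beta\to0$. Let $f\ge0$ be bounded and $1$-Lipschitz, and apply Lemma \ref{lem:forest} with $f_m(y)=\sqrt m f(y/\sqrt m)$. By \eqref{tail} with $a=0$, the omitted edges contribute at most $4\sqrt\varepsilon+o(1)$ in norm to $W(F)$. The random walk that replaces them contributes at most $\sqrt\varepsilon$. Hence, with probability tending to one,
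\[
\|f(W(F))\|\le\big(\e f(N(0,1))^2\big)^{1/2}+5\sqrt\varepsilon+o(1)
\]
for all forests with at least $m_n$ edges. Take $f(y)=\min\{\eta,(|y|-\sqrt t+\eta)_+\}$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves (1).

For (2), take $a=(1-\sqrt\varepsilon)^2\sqrt t$, with $\varepsilon$ so small that $a^2/2\ge\log B$. By \eqref{tail} and Chebyshev's inequality, every forest satisfies
\[
\p_L(W(F)^2>t)\le C_\varepsilon t^{-1}\big(B^{-1}+n\beta^2\big)=o(1/B).
\]
Condition also on the randomness of the procedure, and run it with the answer ``accept'' to every test. This gives forests $F_1,\dots,F_B$ and an output $L_0$, none of which depends on $L$. In the actual run the output is $L_0$, unless the test on some $F_b$ rejects. The success probability is therefore at most $\binom dk^{-1}+B\cdot o(1/B)+o(1)\to0$.

Finally, by Lemma \ref{lem:W}, outside one event of vanishing probability we have $\sqrt T=(1+o(1))|W(F)|+o(1)$ for all perfect matchings $F$. So the same proofs apply to MMCM tests.
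\end{proof}

\begin{cor}\label{cor:B}
Suppose that $n^{1/k+c}\le d\le n^{C}$ for fixed $c,C>0$, and put
\[
B_*=\frac{d^k}{n(\log n)^{k-1}} .
\]
If $B\gg B_*$, then Algorithm \ref{alg}, suitably tuned and using at most $B$ tests, recovers the atoms with probability tending to one, in every model satisfying \textup{(A1)} and \textup{(A2)} whose atoms have order at most $k$. If $B\ll B_*$, then every procedure of the kind in Theorem \ref{lower}(2) fails in the model \eqref{parity}.
\end{cor}

\begin{proof}
Let $\omega\to\infty$ slowly enough that $\omega\le\ell$ and $\omega^3B_*\le B$. Apply Theorem \ref{upper} with $\lfloor\omega^3B_*\rfloor$ tests, $r=k$, $t=\omega\ell$ and $m^k=n\ell^{k-1}/\omega^2$. For the converse, $\log B_*\asymp\ell$, so $B\ll B_*$ implies $B/\log B\ll d^k/(n\ell^k)$.
\end{proof}

\section{Examples}\label{sec:ex}
The first two examples are the simulation settings of \cite{gfs}, with $s$ fixed and $d$ growing. The classes are equally likely, $Z$ is standard Gaussian, and $c_K=(K^2-1)/12$.

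\subsection{Location} If $U\sim N(a\theta\mathbf 1,I_s)$ in class $a$, then $k=1$ and
\[
\lambda_n\sim c_K^2s^2\theta^4\,\frac{n\log n}{d}.
\]

\subsection{Scale} If $U\sim N(0,(1+(a-1)\theta)I_s)$ in class $a$, then $k=2$ and
\[
\lambda_n\sim c_K^2s^2\theta^4\,\frac{n\log^2n}{2d^2}.
\]
So GFS stops at its root for $d\gg n\log n$ under a location change, but already for $d\gg\sqrt n\log n$ under a scale change. In both cases the atoms are singletons, and Theorem \ref{upper} applies with $r=1$.

\subsection{Pure interaction} In the model \eqref{parity}, every set of fewer than $k$ features is null, and
\[
\lambda_n\sim\frac n2\Big(\frac{8\log n}{\pi^2d}\Big)^k .
\]
For $k=2$, Corollary \ref{cor:B} replaces the $\binom d2$ tests of an exhaustive search by roughly $d^2/(n\log n)$ tests.

\section{Discussion}\label{sec:disc}
One matching test can search about $n^{1/k}\log n$ features for a difference of order $k$. For interactions, this limit applies to every forest built without the labels. A selection method should therefore start from subsets of about this size, and random subsets use the fewest tests.

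The results have several limitations. The number of informative features is fixed, they are independent of the other features, and the class sizes are multinomial. Theorem \ref{main} does not cover polylogarithmic dimensions. Since GFS also tests sets of that size, Corollary \ref{cor:gfs} does not assert that GFS recovers the signal exactly below the threshold. Theorem \ref{lower} concerns procedures built from test decisions, and is not a lower bound for all uses of the labels. It would be interesting to know whether the Euclidean matching also attains the best constant among all matchings.

\section{Appendix}

We use the following standard results.
\begin{itemize}
\item \emph{Hanson--Wright} \cite{rv}. A quadratic form with matrix $Q$, in independent centered variables of bounded sub-Gaussian norm, deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{x^2/\|Q\|_F^2,\,x/\|Q\|_{\mathrm{op}}\})$.
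\item \emph{Cram\'er} \cite{ss}. Consider a sum, of variance one, of a centered Gaussian and independent terms $a_j\xi_j$, with $\xi_j$ as in (A2). Its upper tail at $x\ge0$ is $(1+o(1))\bar\Phi(x)$, uniformly as $(1+x)^3\max_j|a_j|\to0$. Here $\bar\Phi$ is the standard normal tail.
\item \emph{Slepian.} For a Gaussian vector with standard marginals, the probabilities of upper and lower orthants are nondecreasing in the correlations.
\item \emph{Markov.} A polynomial of degree $J$ bounded by $1$ on $[-R,R]$ has derivative bounded by $J^2/R$ there. Also, Chebyshev interpolation of degree $J$ has norm $O(\log J)$ for the supremum norm.
\item \emph{Hypercontractivity} \cite{od}. A polynomial $P$ of degree $k$ in independent uniform signs satisfies $\|P\|_q\le q^{k/2}\|P\|_2$ for $q\ge2$.
\end{itemize}

\subsection{The form of the statistic}

\begin{lem}\label{lem:W}
On the event that each class size is within $n^{2/3}$ of $n\pi_a$, which has probability tending to one, $\sqrt T=(1+o(1))\|W\|+o(1)$ uniformly over perfect matchings.
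\end{lem}

\begin{proof}
Given the class sizes, $A$ determines the symmetric $K\times K$ matrix that counts ordered matched pairs by their labels. The row sums of this matrix are fixed, and $W$ gives its remaining coordinates in the basis $(1,g)$. So $W$ is an injective affine function of $A$, and $T$ is the squared Mahalanobis norm of $W-\e_0W$.

On the stated event, $\sum_ig(Y_i)=O(n^{2/3})$. Let $h$ be as in the proof of Theorem \ref{main}, and let $e,e'$ be disjoint edges. Inclusion--exclusion over coinciding indices gives
\[
\e_0h(Y_e)=O(n^{-2/3}),\quad \e_0h(Y_e)^2=\|\Lambda\|^2+o(1),\quad \e_0h(Y_e)h(Y_{e'})=O(n^{-4/3}).
\]
Hence $\e_0W\to0$ and $\mathrm{Cov}_0(W)$ tends to the identity.
\end{proof}

\subsection{The probability of prescribed edges}
Assume (A1)--(A3) and fix $p$. Let $\cE$ be the event that $e_l=\{2l-1,2l\}\in M$ for all $l\le p$. By exchangeability,
\[
p_*:=\p(\cE)=\frac1{(n-1)(n-3)\cdots(n-2p+1)}\asymp n^{-p}.
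\]
For $u=(u_1,\dots,u_{2p})\in\R^{2ps}$, let $\cE(u)$ be the same event after $U_i$ is replaced by $u_i$ for $i\le2p$. We study
\[
G(u)=\p(\cE(u))\qquad\text{on the box }\ \cB=[-R,R]^{2ps},\qquad R=d^{1/4}/\ell^2 .
\]

Split the coordinates of $Z$ into $J=\lceil\ell^4\rceil$ nearly equal blocks, with coordinate projections $P_1,\dots,P_J$. Let $\cG$ be the event that $|U_a|\le\ell^2$ for all $a>2p$, that $|\ip{\Gamma_i}{Z_j}|\le\ell\sqrt d$ for all $i\ne j$, and that
\[
\big|\ip{PZ_i}{PZ_j}-\mathbf 1\{i=j\}\tr(P\Sigma)\big|\le\ell\sqrt d\quad\text{for all $i,j$ and all }P\in\{I,P_1,\dots,P_J\}.
\]
By (A1) and the Hanson--Wright inequality, $\p(\cG^c)$ is negligible. This remains true if $\ell\sqrt d$ is replaced by $\ell\sqrt d/2$.

\begin{lem}\label{lem:poly}
There is a polynomial of degree $\tO(1)$ that approximates $G$ uniformly on $\cB$ with negligible error.
\end{lem}

\begin{proof}
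It is enough to approximate $G$ in one variable $u_i$ at a time, by a polynomial of degree $2J$, uniformly in the other variables. Indeed, let $\Pi_i$ be tensor Chebyshev interpolation of this degree in $u_i$. It has norm $\tO(1)$, so $(I-\Pi_i)G$ is then negligible. Hence so is
\[
G-\Pi_1\cdots\Pi_{2p}G=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)G .
\]

By symmetry take $i=1$. Fix $u_2,\dots,u_{2p}$, write $U_a=u_a$ for $a\le 2p$, and condition on everything except $\Gamma_1$. Let $P_0$ be the projection onto the span of $H\xi_1$ and $Z_2$. Outside a negligible event, the bounds in $\cG$ hold for indices other than $1$, $|H\xi_1|=O(\sqrt d)$, and $|P_0Z_a|\le\ell$ for all $a\ge3$. Since $\Pi_1$ is linear, it suffices to approximate the conditional probability of $\cE(u)$ under these conditions.

\emph{Step 1: removing a vertex.}
Let $o_a$ be the length of the minimum matching of all points except $1$ and $a$. Up to a null set, $\cE(u)$ is the intersection of an event not involving $X_1$ with the constraints
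\[
|X_1-X_2|+o_2<|X_1-X_a|+o_a,\qquad a\ge3 .
\]
Put $\omega=(|X_1|^2,\ip{X_1}{X_2})$. The $a$th constraint fails exactly when $\ip{X_1}{X_a}\ge c_a(\omega)$, for a Borel function $c_a$ with values in $(-\infty,\infty]$ that does not depend on $u_1$. Let $I_a$ be the indicator of this failure and $\mathcal N=\sum_aI_a$. We must approximate $\p(\mathcal N=0)$. Define
\[
x_a(\omega)=\frac{c_a(\omega)-\ip{H\xi_1}{Z_a}}{\sigma|Z_a|},\qquad \varphi(\omega)=\sum_{a\ge3}\bar\Phi(x_a(\omega)).
\]

\emph{Step 2: reducing to few constraints.}
Let $q=\lceil\ell^2\rceil$. We claim that
\begin{equation}\label{bonf}
\p(\mathcal N=0)=\sum_{Q\subseteq\{3,\dots,n\},\ |Q|<q}(-1)^{|Q|}\,\e\Big[\mathbf 1\{\varphi(\omega)\le\ell^{3/2}\}\prod_{a\in Q}I_a\Big]+\negl .
\end{equation}
The pair $\omega$ depends on $\Gamma_1$ only through $P_0\Gamma_1$ and $|\Gamma_1-P_0\Gamma_1|$. Resample these two quantities, keeping the direction of $\Gamma_1-P_0\Gamma_1$. The result is a standard Gaussian vector $\Gamma'$ independent of $\omega$. By Gaussian and spherical concentration, $\max_{a\ge3}|\ip{\Gamma_1-\Gamma'}{Z_a}|=\tO(1)$ outside an event of probability $e^{-\ell^5}$. Also $|\ip{u_1}{U_a}|\le s\sqrt d/\ell^4$. Put $G_a=\ip{\Gamma'}{Z_a}/|Z_a|$ and $\epsilon=\ell^{-2}$. Outside the exceptional event,
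\[
\mathbf 1\{G_a\ge x_a+\epsilon\}\le I_a\le\mathbf 1\{G_a\ge x_a-\epsilon\}.
\]

The $G_a$ are standard Gaussian, independent of $\omega$, and have correlations at most $\delta=C\ell/\sqrt d$. By Slepian's inequality, their orthant probabilities are at most those of $\sqrt{1-\delta}\,G_a'+\sqrt\delta\,G_0'$, where all the $G'$ are independent standard Gaussians. These variables are within $\epsilon$ of the $G_a'$ outside an event of probability $e^{-\ell^5}$. For every $x$ we have
\[
\bar\Phi(x-2\epsilon)\le2\bar\Phi(x)+1/n,\qquad\bar\Phi(x+2\epsilon)\ge\bar\Phi(x)/2-1/n,
\]
as is seen by treating $x\le\ell$ and $x>\ell$ separately. Conditioning on $\omega$ therefore gives
\begin{align*}
\p\big(\mathcal N=0,\ \varphi>\ell^{3/2}\big)&\le\exp(1-\ell^{3/2}/2)+2e^{-\ell^5},\\
\e\Big[\binom{\mathcal N}q;\ \varphi\le\ell^{3/2}\Big]&\le\frac{(2\ell^{3/2}+1)^q}{q!}+2n^qe^{-\ell^5}.
\end{align*}
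Both bounds are negligible, so \eqref{bonf} follows from the Bonferroni inequalities.

\emph{Step 3: each term is nearly a polynomial.}
Each expectation in \eqref{bonf} has the form $\p(\Xi+\theta\in\mathcal D)$. Here $\mathcal D$ is a Borel set not depending on $u_1$, and
\[
\Xi=\big(|Z_1|^2,(\ip{Z_1}{Z_a})_{a\in Q\cup\{2\}}\big),\qquad\theta=\big(|u_1|^2,(\ip{u_1}{U_a})_{a\in Q\cup\{2\}}\big).
\]
Note that $\|\theta\|_\infty\le s\sqrt d/\ell^4$. The $J$ blocks of coordinates split $\Xi$ into a sum of independent vectors $\Xi_b$. We claim that for every vector $\theta=(\theta_0,(\theta_a))$,
\begin{equation}\label{tv}
d_{\mathrm{TV}}(\Xi_b,\Xi_b+\theta)\le CJ\sqrt{q/d}\,\|\theta\|_\infty .
\end{equation}
The Gram matrix of $(P_bZ_a)_{a\in Q\cup\{2\}}$ has least eigenvalue at least $cd/J$. So the span of these vectors contains a $z$ with $\ip z{Z_a}=\theta_a$ for all $a\in Q\cup\{2\}$ and $|z|\le C\sqrt{qJ/d}\,\|\theta\|_\infty$. We may assume $|z|\le1$, since otherwise \eqref{tv} is trivial.

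Let $y$ be the projection of $P_bZ_1$ onto this span, and let $\zeta=|P_bZ_1|^2-|y|^2$. Then $y$ is Gaussian with $\e|y|=O(\sqrt d)$. The variable $\zeta/\sigma^2$ is independent of $y$, and is noncentral chi-square with at least $cd/J$ degrees of freedom. Translating $\zeta$ by $x$ thus changes its law by at most $C|x|\sqrt{J/d}$ in total variation. The map
\[
(y,\zeta)\mapsto(y+z,\ \zeta+\theta_0-2\ip yz-|z|^2)
\]
adds $\theta$ to $\Xi_b$. It changes the law of $(y,\zeta)$ by at most $C|z|+C\sqrt{J/d}\,(|\theta_0|+\sqrt d\,|z|)$, which proves \eqref{tv}.

By \eqref{tv}, the derivative of the law of $\Xi_b$ in direction $\theta$ is a signed measure of total variation at most $CJ\sqrt{q/d}\,\|\theta\|_\infty$. For our $\theta$ this is at most $CJ\ell^{-3}$. The $J$th derivative of the law of $\Xi$ is the convolution of these $J$ measures. By Taylor's formula, $\p(\Xi+\theta\in\mathcal D)$ differs from a polynomial in $\theta$ of degree less than $J$ by at most $(CJ\ell^{-3})^J/J!\le e^{-\ell^4}$. This polynomial has degree at most $2J$ in $u_1$. There are at most $n^q\le e^{\ell^3+\ell}$ terms in \eqref{bonf}, so the total error is negligible.
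\end{proof}

We next compute $G$ on the large box $\cB$ to low accuracy. For an array $\bt=(t_{ij})_{1\le j<i\le2p}$, define
\[
S_{ij}=\frac{\ip{\Gamma_i}{Z_j}}{\sigma\tau},\qquad
\mathcal L_\bt=\exp\Big(\sum_{j<i}t_{ij}S_{ij}-\frac1{2\sigma^2\tau^2}\sum_i\Big|\sum_{j<i}t_{ij}Z_j\Big|^2\Big).
\]
Put $t_*=s\sqrt d/\ell^4$. On $\cG$, the exponent is $O(\ell^{-3})$ whenever $\|\bt\|_\infty\le t_*$. For $u\in\cB$, the array $\bt(u)=(\ip{u_i}{u_j})_{j<i}$ satisfies this bound. Let
\[
G_0(u)=\e\big[\mathcal L_{\bt(u)};\ \cE(0)\cap\cG\big].
\]

\begin{lem}\label{lem:tilt}
Uniformly on $\cB$, $G(u)=G_0(u)+\tO(d^{-1/4})p_*+\negl$. Moreover, $\p(\cE\,\triangle\,\cE(0))=o(p_*)$.
\end{lem}

\begin{proof}
Let $\|\bt\|_\infty\le t_*$. For $i\le2p$, define recursively
\[
Z_i^\bt=Z_i+\tau^{-1}\sum_{j<i}t_{ij}Z_j^\bt ,
\]
and leave the other points unchanged. We regard this as a translation of $\Gamma_i$ that depends only on earlier points. The shifted data therefore have density $\mathcal L_\bt$ with respect to the original data. On $\cG$ we have $Z_i^\bt=Z_i+\sum_{j<i}(t_{ij}/\tau+O(1/d))Z_j$. It follows that
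\[
\ip{Z_i^\bt}{Z_j^\bt}=\ip{Z_i}{Z_j}+t_{ij}+O(\ell)\qquad(j<i\le2p),
\]
and that all other inner products of the $Z_i$, including squared norms, change by $O(\ell)$. The translations have norm $o(1)$, so the shifted data also lie in $\cG$ outside a negligible event.

Consider the edge weights
\[
w(x,y)=\ip xy+\tfrac12\big(|x-y|-\sqrt{2\tau}\big)^2=\tfrac12(|x|^2+|y|^2)+\tau-\sqrt{2\tau}\,|x-y| .
\]
A perfect matching has minimum length exactly when it has maximum weight. For $u\in\cB$, form the configuration with signal coordinates $u$ and noise coordinates $Z^\bt$. On $\cG$ its squared distances are $2\tau+O(\ell\sqrt d)$, so $w(x,y)=\ip xy+O(\ell^2)$ on every edge.

Let $\Delta(u,\bt)$ be the largest weight of a perfect matching that contains $e_1,\dots,e_p$, minus the largest weight of one that does not. Then $\cE(u)=\{\Delta(u,0)>0\}$ almost surely. Changing $u$ or $\bt$ affects only edges that meet $[2p]$, and a matching has at most $2p$ such edges. On $\cG$, $|\ip{u_i}{U_a}|=O(d^{1/4})$ for $a>2p$. Hence, with $\eta=Cd^{1/4}$,
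\begin{equation}\label{compare}
|\Delta(u,0)-\Delta(0,\bt(u))|\le\eta\qquad\text{on }\cG .
\end{equation}
By the change of measure, for every Borel set $I$,
\begin{equation}\label{cm}
\p(\Delta(0,\bt)\in I)=\e\big[\mathcal L_\bt;\ \{\Delta(0,0)\in I\}\cap\cG\big]+\negl .
\end{equation}

We now bound the probability that $\Delta(0,0)$ is near zero. Let $\bt^x$ have the entry $-x$ on $e_1,\dots,e_p$ and zero elsewhere. A competing matching misses at least one $e_l$. So on $\cG$, for $0\le x<x'\le t_*$,
\[
\Delta(0,\bt^{x'})\le\Delta(0,\bt^x)-(x'-x)+\eta .
\]
The set of $x\in[3\eta,t_*]$ with $|\Delta(0,\bt^x)|\le\eta$ thus has diameter at most $3\eta$, and it is empty unless $\Delta(0,0)>0$. Therefore
\[
\int_{3\eta}^{t_*}\p\big(\{|\Delta(0,\bt^x)|\le\eta\}\cap\cG\big)\,dx\le3\eta\,G(0).
\]
By \eqref{cm}, the integrand is at least $\frac12\p(|\Delta(0,0)|\le\eta)-\negl$. Hence
\begin{equation}\label{anti}
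\p(|\Delta(0,0)|\le\eta)\le\tO(d^{-1/4})\,G(0)+\negl .
\end{equation}

If $|u_i|\le\ell^2$ for all $i$, then $|\Delta(u,0)-\Delta(0,0)|=O(\ell^4)\le\eta$ on $\cG$. So (A1) and \eqref{anti} give $\p(\cE\,\triangle\,\cE(0))=o(G(0))+\negl$. It follows that $G(0)\sim p_*$, which proves the second assertion. The first follows from \eqref{compare}, \eqref{cm} and \eqref{anti}.
\end{proof}

\begin{lem}\label{lem:score}
Let $j<i\le2p$. Conditionally on $\cE(0)\cap\cG$, the ratio $S_{ij}/\rho$ converges in every $L^q$, $q<\infty$. The limit is $1$ if $\{i,j\}$ is one of $e_1,\dots,e_p$, and is $0$ otherwise.
\end{lem}

\begin{proof}
Given $Z_j$ with $|Z_j|^2\le2\tau$, the variable $S_{ij}$ is centered Gaussian with variance $O(1/d)$. So $\p(\{|S_{ij}|>x\rho\}\cap\cG)\le2n^{-cx^2}$. The conditioning event has probability of order $n^{-p}$, so all conditional moments of $S_{ij}/\rho$ are bounded. By Lemma \ref{lem:tilt}, it suffices to prove convergence in probability given $\cE$.

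If $\{i,j\}$ is not an $e_l$, exchangeability shows that the law of $S_{ij}$ given $\cE$ is its law given $\{i,j\}\notin M$. This event has probability tending to one, so $S_{ij}/\rho\to0$. If $\{i,j\}$ is an $e_l$, we may likewise condition on $\{i,j\}\in M$ alone. The pair then behaves as a uniformly chosen oriented edge of $M$. Put
\[
x_{ij}=\ip{Z_i}{Z_j}/\sqrt v,\qquad y_{ij}=\sqrt v\,S_{ij}-x_{ij},
\]
so that $S_{ij}/\rho=(x_{ij}+y_{ij})/\sqrt{2\ell}$.

Outside a negligible event, every $Z_j$ satisfies
\[
Z_j^\top\Sigma Z_j=v+O(\ell\sqrt d),\qquad|Z_j|^2=\tau+O(\ell\sqrt d),\qquad\|H^\top Z_j\|_\infty\le d^{1/4}.
\]
The first two bounds follow from Hanson--Wright. The third follows from sub-Gaussian tails and a union bound, since the columns of $H$ have bounded norms and their squared norms sum to $O(d)$. Given such a $Z_j$, the variables $x_{ij}$ and $y_{ij}$ are linear in $(\xi_i,\Gamma_i)$, and the coefficients of $\xi_i$ are $O(d^{-1/4})$. Direct calculation gives
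\[
\mathrm{Var}(x_{ij})=1+\tO(d^{-1/2}),\qquad\mathrm{Cov}(x_{ij},y_{ij})=o(1),\qquad\mathrm{Var}(y_{ij})\le C .
\]
Fix $b\in\R$ and $\epsilon>0$. By Cram\'er's theorem, $x_{ij}+by_{ij}$ exceeds $(\sqrt{1+Cb^2}+\epsilon)\sqrt{2\ell}$ with probability $o(1/n)$. Since $\p(\{i,j\}\in M)=1/(n-1)$, a uniformly chosen oriented edge of $M$ satisfies
\begin{equation}\label{up}
(x_{ij}+by_{ij})/\sqrt{2\ell}\le\sqrt{1+Cb^2}+o_\p(1).
\end{equation}

For a lower bound, join $i$ and $j$ when $x_{ij}>(1-\epsilon)\sqrt{2\ell}$, where $0<\epsilon<1$. Given $Z_j$, the degree of $j$ is binomial. By Cram\'er's theorem its mean is $(1+o(1))n\bar\Phi((1-\epsilon)\sqrt{2\ell})$, which grows as a power of $n$. So with probability tending to one, all degrees are asymptotically equal. Vizing's theorem colors the edges of a graph of maximum degree $D$ with $D+1$ matchings, so one of these matchings covers $(1-o(1))n$ vertices. Complete it arbitrarily.

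With probability tending to one, $\max_{i\ne j}|x_{ij}|=O(\sqrt\ell)$ by Hanson--Wright, and $w(X_i,X_j)=\sqrt v\,x_{ij}+O(\ell^4)$ for all $i\neq j$. Since $M$ has maximum weight and $\epsilon$ is arbitrary, the average of $x_{ij}/\sqrt{2\ell}$ over $M$ is at least $1-o_\p(1)$. These ratios are bounded, so \eqref{up} with $b=0$ shows that $x_{ij}/\sqrt{2\ell}\to1$ in probability on a random edge. Now \eqref{up} gives $by_{ij}/\sqrt{2\ell}\le Cb^2/2+o_\p(1)$. Taking small $b$ of both signs yields $y_{ij}/\sqrt{2\ell}\to0$.
\end{proof}

\begin{lem}\label{lem:exp}
Let $k$ be the order of $L$, and let $h_1,\dots,h_p$ be symmetric functions on $[K]^2$. Suppose that $\e h_l(Y,b)=0$ for all $b\in[K]$ and all $l\le j$, where $0\le j\le p$. Then
\[
\e\Big[\prod_{l\le p}h_l(Y_{e_l})\ \Big|\ \cE\Big]=\rho^{kj}\Big(\prod_{l\le j}\kappa(h_l)\prod_{l>j}\e h_l(Y,Y')+o(1)\Big)+\negl ,
\]
where $\kappa(h)=\e[h(Y,Y')\ip U{U'}^k]/k!$.
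\end{lem}

\begin{proof}
Put $\nu=kj$. We first show that there is a polynomial $P_n$, of degree less than $2\nu$ and with bounded coefficients, such that uniformly for $\max_i|u_i|\le\ell^2$,
\begin{equation}\label{expansion}
\frac{G(u)}{p_*}=P_n(u)+\frac{\rho^\nu}{\nu!}\Big(\sum_{l\le p}\ip{u_{2l-1}}{u_{2l}}\Big)^\nu+o(\rho^\nu)(1+|u|)^{2\nu}+\negl .
\end{equation}

Truncating the exponential series after $J$ terms approximates $G_0$ on $\cB$ by a polynomial of degree $\tO(1)$, with negligible error. By Lemmas \ref{lem:poly} and \ref{lem:tilt}, the function $(G-G_0)/p_*$ is therefore within a negligible error of a polynomial of degree $\tO(1)$ that is bounded on $\cB$ by $\tO(d^{-1/4})+\negl$. By Markov's inequality for polynomials, each partial derivative multiplies this bound by at most $\tO(1/R)=\tO(d^{-1/4})$. So its Taylor polynomial of degree less than $2\nu$ has bounded coefficients. For $\max_i|u_i|\le\ell^2$, the remainder is
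\[
\tO(d^{-\nu/2-1/4})+\negl=o(\rho^\nu)+\negl .
\]

It remains to expand $G_0/p_*$. On $\cG$, the exponent of $\mathcal L_\bt$ has linear coefficients $S_{ij}=\tO(d^{-1/2})$ and quadratic coefficients $O(1/d)=o(\rho^2)$. For $\|\bt\|_\infty\le\ell^4$, the terms of $\mathcal L_\bt$ of degree greater than $\nu$ in $\bt$ sum to $\tO(d^{-(\nu+1)/2})=o(\rho^\nu)$. The terms of degree less than $\nu$ go into $P_n$. By Lemma \ref{lem:score}, and since $\p(\cE(0)\cap\cG)\sim p_*$, the terms of degree $\nu$ give the second and third terms of \eqref{expansion}. This proves \eqref{expansion}.

Given $U_1,\dots,U_{2p}$, the event $\cE$ is independent of $Y_1,\dots,Y_{2p}$. The quantity in the lemma is thus
\[
\e\Big[\prod_{l\le p}h_l(Y_{e_l})\,G(U_1,\dots,U_{2p})\Big]\Big/p_* .
\]
Substitute \eqref{expansion}. By (A1), the region $\max_i|U_i|>\ell^2$ contributes a negligible amount to every term. If $l\le j$ and $f$ is a polynomial of degree less than $k$, then $\e[h_l(Y,b)f(U)]=0$ for all $b$, because $\e[f(U)\mid Y]$ is constant. So a monomial contributes only if it has degree at least $k$ in each of $u_1,\dots,u_{2j}$. This removes $P_n$. From the main term it leaves only $\rho^\nu\prod_{l\le j}\ip{u_{2l-1}}{u_{2l}}^k/k!$, which gives the stated formula.
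\end{proof}

\subsection{All forests at once}
Consider the model \eqref{parity}. Let $N=\binom dk$ and $\beta^2=\ell^k/N$. Given the pooled sample, $x_F=\sum_{\{i,j\}\in F}Y_iY_j$ is a function of $L$. Let $(V_j)$ be an independent simple random walk started at zero, and let $\|\cdot\|$ be the $L^2$ norm over $L$ and the walk.

\begin{lem}\label{lem:forest}
Fix $\varepsilon\in(0,1/4)$, and let $f_m:\R\to[0,\infty)$, $m\ge1$, be deterministic $1$-Lipschitz functions, which may depend on $n$. With probability tending to one, every forest $F$ with $m\ge1$ edges contains a forest $F'$ with $m'\ge(1-\varepsilon)m$ edges such that
\[
\|f_m(x_{F'}+V_{m-m'})\|\le\|f_m(V_m)\|+C_\varepsilon m\beta .
\]
\end{lem}

\begin{proof}
Fix $F$ and order its edges. For $e=\{i,j\}$, let $z_e\in\{\pm1\}^d$ be the coordinatewise product of the sign vectors of $X_i$ and $X_j$. Since $F$ has no cycle, the $z_e$ are independent and uniform. The edge $e$ contributes $\chi_L(z_e)=\prod_{c\in L}z_{e,c}$ to $x_F$.

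Examine the edges in turn, keeping or discarding each. Let $x$ be the sum over the edges kept so far, let $j$ be $m$ minus their number, and put $\Psi=\|f_m(x+V_j)\|^2$. Define
\[
\psi(y)=\e f_m(y+V_{j-1})^2,\qquad a_L=\tfrac12\big(\psi(x(L)+1)-\psi(x(L)-1)\big).
\]
Then $\Psi$ is the average over $L$ of $\frac12(\psi(x(L)+1)+\psi(x(L)-1))$. Keeping the next edge $e$ changes $\Psi$ by exactly $N^{-1}\sum_La_L\chi_L(z_e)$.

The function $\sqrt\psi$ is $1$-Lipschitz, so $|a_L|\le\sqrt{\psi(x(L)+1)}+\sqrt{\psi(x(L)-1)}$, and hence $\|a\|\le2\sqrt\Psi$. Given the earlier edges, the change is thus a polynomial of degree $k$ in $z_e$ with $L^2$ norm at most $2\sqrt{\Psi/N}$. By hypercontractivity with $q=4\ell/\varepsilon$, it exceeds $2C_\varepsilon\beta\sqrt\Psi$ with conditional probability at most $e^{-q}=n^{-4/\varepsilon}$. Discard $e$ in that case, and keep it otherwise.

Each kept edge raises $\sqrt\Psi$ by at most $C_\varepsilon\beta$, so the kept edges satisfy the inequality in the lemma. The probability of discarding more than $\varepsilon m$ edges is at most $2^mn^{-4m}$. There are at most $n^{2m}$ forests with $m$ edges, and $\sum_{m\ge1}(2/n^2)^m\to0$.
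\end{proof}

\end{document}
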